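# Harmless Interpolation in Uniformly Convex Banach Spaces with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk of a minimum-norm interpolator is the sum of a structural error and a noise effect error. For general Banach spaces of functions, Kur, Abdalla, Bizeul and Yang bounded the first from above and the second only from below, so their framework could not establish consistency. We prove the missing upper bound. In every 2-uniformly convex space and for every design, the noise effect error is at most a constant times $\sqrt{D/k}$. Here $D$ is an effective dimension defined by inscribed ellipsoids, and $k$ is the Dvoretzky dimension of the coordinate projection of the class. When $k$ is proportional to the sample size, we determine the worst error over equivalent 2-uniformly convex norms up to constants, again for every space and design. The square root is necessary for i.i.d. covariates, but it disappears in linear models under a Poincaré inequality. As an application, we prove benign overfitting for infinitely wide ReLU networks with an $L_p$ penalty, $1<p\le2$.

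## 1. Introduction

An estimator that fits noisy labels exactly may still predict well. For minimum-norm interpolation in a Hilbert space the reason is understood: the estimator is linear in the labels, and its variance can be read from the spectrum of the covariance (Bartlett et al., 2020) or of the kernel (Liang et al., 2020; Ghorbani et al., 2021).

For other norms, the known results rely on the distribution of the covariates. Koehler et al. (2021) treated general norms under Gaussian covariates, and sharp Gaussian rates for $\ell_p$ norms appear in (Donhauser et al., 2022; Wang et al., 2022; Kur & Pathak, 2026). Kur & Bizeul (2026) extended the rates for $p>1$ to i.i.d. sub-Gaussian coordinates. Adamczak et al. (2026) studied $\ell_p$ norms under weak moments, convex concentration or log-concavity. Barzilai & Shamir (2026) allow general norms, provided that the coordinates are independent and sub-Gaussian and the dual problem is nearly Euclidean. These hypotheses are designed for linear regression, and the features of a non-linear model rarely satisfy them.

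Kur et al. (2024) proposed to use the geometry of the function space instead. Under 2-uniform convexity and a small-ball condition, they bounded the structural error by the Gaussian complexity. For the noise effect error, they linearized the estimator in the noise and obtained a "reverse Efron–Stein" lower bound. They asked for a matching upper bound and conjectured that 2-uniform convexity is the property needed for it. To our knowledge, no upper bound that can vanish is known in this generality.

In this work, we prove such a bound and show that it is sharp. Theorem 3.1 controls the noise effect error, and the loss incurred by linearization, with no assumption on the covariates. Corollary 3.2 turns it into a bound on the full risk. Theorem 3.3 is a converse that holds for each individual space and design of proportional Dvoretzky dimension, and Proposition 3.4 shows tightness under i.i.d. sampling. Theorem 3.5 transfers benign overfitting from a kernel to the associated $L_p$ spaces. Finally, Theorem 3.6 extends the variance bound of Bartlett et al. (2020) to all 2-uniformly convex norms, for covariates that may be dependent and non-Gaussian.

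The main idea is that uniform convexity bounds the derivative of the interpolator by the Hessian of the optimal value. This relation survives Gaussian smoothing. Hence, at every smoothing scale, the derivative maps an ellipsoid into the function class, and it suffices to know how large such ellipsoids can be.

## 2. Preliminaries

**Notation:** $|\cdot|$ is the Euclidean norm and $B_2^m$ is its unit ball in $\mathbb R^m$. We write $\|\cdot\|_{\mathbb P}$ and $\|\cdot\|_{\mathbb P_n}$ for the population and empirical $L_2$ norms. For objects with values in a function space, variances, singular values, adjoints and Hilbert–Schmidt norms $\|\cdot\|_{HS}$ refer to $L_2(\mathbb P)$. The constants $c,C>0$ may change between lines, and each statement specifies what they depend on.

### 2.1. Setting

Let $(\mathcal B,\|\cdot\|)$ be a Banach space of functions on $\mathcal X$ with unit ball $\mathcal F$. Point evaluations and the inclusion into $L_2(\mathbb P)$ are continuous. Given $\mathbf X=(X_1,\dots,X_n)$, let $Sf=(f(X_i))_{i\le n}$. We consider designs for which interpolation is possible, that is, $S$ is onto $\mathbb R^n$. Set
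$$\widehat f(y):=\operatorname*{argmin}_{Sf=y}\|f\|,\qquad \|y\|_n:=\|\widehat f(y)\|.$$
The unit ball of $\|\cdot\|_n$ is the coordinate projection $\mathcal F_n=S\mathcal F$. We denote its dual norm by $h$. The estimator is $\widehat f_n:=\widehat f(Sf^*+\xi)$, where $\xi\sim N(0,I_n)$ is independent of $\mathbf X$.

### 2.2. Curvature

The norm is $UC(2)$ with constant $t\in(0,1]$ if
$$\|f\|^2+t\|g\|^2\le\tfrac12\left(\|f+g\|^2+\|f-g\|^2\right)\quad\text{for all } f,g.$$
We assume this everywhere except in §4.2. The space is then reflexive and $\widehat f$ is well defined. The property passes to quotients and $\ell_2$-sums with the same constant.

**Fact 1.** If $z$ is a subgradient of $\frac12\|\cdot\|^2$ at $f$, then $\frac12\|g\|^2\ge\frac12\|f\|^2+z(g-f)+\frac t2\|g-f\|^2$.

**Fact 2.** If $\Gamma$ is a seminorm with $\Gamma^2\le K\|\cdot\|^2$, then $(\|\cdot\|^2+\Gamma^2)^{1/2}$ is $UC(2)$ with constant $t/(1+K)$.

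Both follow directly from the definition.

**Fact 3** (Ball et al., 1994)**.** A norm is $UC(2)$ with constant $t$ if and only if its dual satisfies $\frac12(\|u+v\|_*^2+\|u-v\|_*^2)\le\|u\|_*^2+t^{-1}\|v\|_*^2$. For $1<p\le2$, the space $L_p$ has $t=p-1$.

Iterating the dual inequality gives, for independent symmetric vectors $Z_i$,
$$\mathbb E\Big\|\sum_i Z_i\Big\|_*^2\le t^{-1}\sum_i\mathbb E\|Z_i\|_*^2.\tag{1}$$

### 2.3. Two notions of dimension

For a fixed design, define
$$M^2:=\mathbb E_\xi\|\xi\|_n^2,\qquad b:=\max_{|y|=1}\|y\|_n,\qquad k:=M^2/b^2\in[1,n].$$
The number $k$ is the Dvoretzky dimension of $\mathcal F_n$. It is of order $n$ when no label vector is much harder to interpolate than a random one of the same length. Some label vectors may be much easier, so $\mathcal F_n$ need not be close to a ball.

An *ellipsoid* is a set $T(B_2^m)$ with $T:\mathbb R^m\to\mathcal B$ linear. Its semi-axes $s_j(T)$ are the singular values of $T$. For $\sigma\in\{0,1\}$, let
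$$\mathcal H_\sigma:=\{f:\|f\|\le M,\ \|f\|_{\mathbb P_n}\le \sigma\},\qquad D_\sigma:=\sup_{T(B_2^n)\subset\mathcal H_\sigma}\ \sum_j s_j(T)^4.$$
Thus $D_0\le D_1$, and $D_0$ involves only functions that vanish on the sample. In operator language, $D_\sigma^{1/4}$ is a $(4,2)$-summing norm computed with $n$ vectors (cf. Tomczak-Jaegermann, 1989). The population counterpart is
$$\mathcal D(r):=\sup_{m}\ \sup_{T(B_2^m)\subset\mathcal F}\ \sum_j\min\{1,\,r s_j(T)\}^4.$$
For a reproducing kernel Hilbert space with eigenvalues $\lambda_j$, it equals $\sum_j\min\{1,r^2\lambda_j\}^2$.

### 2.4. An assumption for risk bounds

Theorems 3.1 and 3.3 do not use the following condition. It serves to pass to $\mathcal D$ and to bound the structural error.

**Assumption 1.** For some $A\ge1$, all $f\in\mathcal B$ satisfy $\|f\|_{\mathbb P}\le A(\|f\|_{\mathbb P_n}+\|f\|/M)$.

For i.i.d. covariates with the small-ball property, the method of Mendelson (2014) gives this with probability $1-e^{-cn}$ and $A\lesssim 1+M\mathcal G_n(\mathcal F)$, where $\mathcal G_n$ is the Gaussian complexity. Under the assumptions of Kur et al. (2024), $A$ is therefore at most a constant times their ratio $R_{MM^*}$.

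### 2.5. A non-linear example

**Example 1** ($L_p$ feature spaces)**.** Let $(\Theta,\tau)$ be a probability space, $1<p\le2$ and $q=p/(p-1)$. Let $\varphi(x,\theta)$ be measurable with $\sup_x\|\varphi(x,\cdot)\|_{L_{2q}(\tau)}\le L$. Define
$$\|f\|:=\min\Big\{\|a\|_{L_p(\tau)}:\ f=\int a(\theta)\varphi(\cdot,\theta)\,d\tau(\theta)\Big\}.$$
This is a quotient of $L_p$, so $t=p-1$. For $p=2$ it is the Hilbert space of the kernel $K(x,x')=\int\varphi(x,\theta)\varphi(x',\theta)\,d\tau$. For $p<2$, interpolation in such spaces and its finite-width approximation were studied by Celentano et al. (2021).

## 3. Main Results

Conditionally on the design, the risk decomposes as
$$\mathbb E_\xi\|\widehat f_n-f^*\|_{\mathbb P}^2=\|\mathbb E_\xi\widehat f_n-f^*\|_{\mathbb P}^2+\mathrm{Var}[\widehat f_n|\mathbf X].$$
The expectations of these two terms are the structural error $T_1$ and the noise effect error $T_2$. The linearization of the estimator is $\sum_i\alpha_i\xi_i$, where $\alpha_i:=\mathbb E_\xi[\xi_i\widehat f_n]$. Its variance
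$$V_{\rm lin}:=\sum_{i=1}^n\|\alpha_i\|_{\mathbb P}^2$$
is the quantity through which Kur et al. (2024) bound $T_2$ from below.

### 3.1. Upper bound on the noise effect error

**Theorem 3.1** (Forward Efron–Stein inequality)**.** *For every design and every $f^*$ with $\|f^*\|\le M$,*
$$V_{\rm lin}\ \le\ \mathrm{Var}[\widehat f_n|\mathbf X]\ \le\ V_{\rm lin}+\frac8t\sqrt{\frac{D_0}{k}},\tag{2}$$
*and*
$$\mathrm{Var}[\widehat f_n|\mathbf X]\le\frac3t\sqrt{\frac{D_1}{k}}.\tag{3}$$

The condition on $f^*$ says that the signal is no harder to fit than the noise. The quantities $k,D_0,D_1$ change by bounded factors under an equivalent renorming. In applications it is therefore enough to estimate norms up to constants.

**Corollary 3.2.** *If Assumption 1 also holds, then*
$$\mathbb E_\xi\|\widehat f_n-f^*\|_{\mathbb P}^2\le\frac{24A^2}{t}\left(\frac{\|f^*\|}{M}+\sqrt{\frac{\mathcal D(M)}{k}}\right).$$

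With $A\asymp R_{MM^*}$ and $\|f^*\|\asymp1$, the first term is the bound $R_{MM^*}\mathcal G_n(\mathcal F)/t$ of Kur et al. (2024). The second term is new. When $A$ and $1/t$ are bounded, overfitting is benign as soon as $\|f^*\|\ll M$ and $\mathcal D(M)\ll k$.

### 3.2. A matching lower bound

Call $\|\cdot\|'$ a *neighbor* of $\|\cdot\|$ if it is $UC(2)$ with constant $t/2$ and $\frac12\|f\|\le\|f\|'\le2\|f\|$ for all $f$. Let $\widehat f_n'$ denote its interpolator.

**Theorem 3.3.** *Let $f^*=0$, and fix any design with $k\ge\kappa n$. Then*
$$\sup_{\text{neighbors}}\mathrm{Var}[\widehat f_n'|\mathbf X]\ \asymp\ V_{\rm lin}+\sqrt{\frac{D_0}{n}},$$
*where the right-hand side refers to the original norm and the constants depend only on $t,\kappa$.*

In this regime, noise is harmless for all neighbors if and only if $V_{\rm lin}\to0$ and $D_0=o(n)$.

#### 3.2.1. Tightness for i.i.d. covariates

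The extremal neighbor above depends on the design. The square root is also necessary for norms that are fixed before sampling.

**Proposition 3.4.** *Let $n$ be large and $1\le m\le n/10$. There exist a distribution $\mathbb P$, a $UC(2)$ norm with $t=1/6$, and an event $\Omega$ of probability at least $1-n^{-2}$ for an i.i.d. design, with the following properties. On $\Omega$, $k\ge cn$ and $D_1\le Cm$. For $f^*=0$,*
$$\mathbb E\big[1_\Omega\mathrm{Var}[\widehat f_n|\mathbf X]\big]\ge c\sqrt{m/n}.$$
*The constants are absolute.*

### 3.3. Benign overfitting beyond kernels

In Example 1, let $\lambda_j$ be the eigenvalues of $K$ on $L_2(\mathbb P)$, and set $v_n:=\frac1n\sum_j\min\{1,n\lambda_j\}^2$.

**Theorem 3.5.** *Consider Example 1 with $n\ge2$ i.i.d. covariates from any $\mathbb P$. Let $\rho>0$ and $\|f^*\|\le\sqrt{n/q}/L$. Outside an event of probability $n^{-2}$, every design with $(K(X_i,X_j))_{i,j}\succeq\rho^2I$ satisfies*
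$$\mathbb E_\xi\|\widehat f_n-f^*\|_{\mathbb P}^2\le C(p,L,\rho)\log^3(n)\left(\frac{\|f^*\|}{\sqrt n}+v_n^{1/(4q-6)}\right).$$

**ReLU networks:** Let $\mathbb P$ be uniform on $\mathbb S^{d-1}$, $\tau=N(0,I_d)$ and $\varphi(x,\theta)=\max\{\langle\theta,x\rangle,0\}$. Suppose that $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$ for a fixed integer $\ell\ge1$ and $\delta>0$. The Hermite expansion gives $K(x,x')=\sum_la_l^2\langle x,x'\rangle^l$, with $\sum_l a_l^2=1/2$ and $a_l\ne0$ for even $l$. Also, $\mathbb E\langle X,X'\rangle^{2l}\le C(l)d^{-l}$.

The terms with $l\le\ell$ have total rank $O(d^\ell)$, and the remainder has squared Hilbert–Schmidt norm $O(d^{-\ell-1})$. Hence $v_n=O(d^{-\delta})$. For $l=4\ell+4$, the kernel matrix dominates $a_l^2(\langle X_i,X_j\rangle^l)_{i,j}$. By Markov's inequality for the squared Hilbert–Schmidt norm of the off-diagonal part, this matrix dominates $a_l^2I/2$ with probability $1-O(n^{-2})$.

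Thus, for every fixed $p\in(1,2]$ and all targets with $\|f^*\|\le n^{1/2-\delta}$, the risk of the minimum-norm network vanishes polynomially with high probability.

### 3.4. A faster rate in linear models

Let $\mathcal B$ consist of the linear functions on $\mathbb R^d$, and let the covariates be i.i.d. Suppose that $\mathbb P$ is symmetric and isotropic, has a density, and satisfies the Poincaré inequality $\mathrm{Var}\,\phi\le C_P\,\mathbb E|\nabla\phi|^2$. Since the norm is arbitrary, isotropy is only a choice of coordinates.

**Theorem 3.6.** *Fix $r>0$ and $\|f^*\|\le r$. Suppose that, with probability at least $1/2$, $b\le r/\sqrt n$ and Assumption 1 holds with $r$ in place of $M$. Then there is an event $\Omega$ in $(\mathbf X,\xi)$ of probability at least $1-Ce^{-c\sqrt n}$ such that*
$$\mathbb E\big[1_\Omega\|\widehat f_n-f^*\|_{\mathbb P}^2\big]\le C\left(\frac{\|f^*\|}{r}+\frac{\mathcal D(r)}{n}+e^{-c\sqrt n}\right).$$
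*The constants depend only on $t,A,C_P$.*

For a Hilbert norm and $r^2=n/\sum_{j>m}\lambda_j$, we have
$$\frac{\mathcal D(r)}n\le \frac mn+\frac{n\sum_{j>m}\lambda_j^2}{(\sum_{j>m}\lambda_j)^2},$$
which is the variance term of Bartlett et al. (2020).

## 4. Discussion

### 4.1. On the reverse Efron–Stein inequality

The lower bound of Kur et al. (2024) has two steps. The first is $\mathrm{Var}\ge V_{\rm lin}$, and (2) reverses it. The second replaces each $\alpha_i$ by the interpolator of $e_i$ with least $L_2(\mathbb P)$ norm among those of norm $O(M/\sqrt n)$.

The second step cannot be reversed without further assumptions. In the construction for Proposition 3.4, the indicators of the sample points have bounded norm and total squared $L_2(\mathbb P)$ norm at most $n^{-4}$. Yet the variance is of order $\sqrt{m/n}$. Harmless spikes are available there, but the estimator also moves in other directions. This is why an upper bound must account for all inscribed ellipsoids.

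### 4.2. On the role of curvature and of the noise

Cotype 2 cannot replace $UC(2)$ in Theorem 3.1. Take $v\in\mathcal F\cap\ker S$, a vector $u$ with $h(u)=1$, and $\delta\in(0,1)$. Define
$$\|f\|_\pm:=\min\big\{\max(\|f_0\|,|a|)+|\langle u,Sf_0\rangle-\delta a|:\ f=f_0\pm av\big\}.$$
These norms are within a factor 2 of $\|\cdot\|$, so they retain its cotype. If $|\langle u,y\rangle|>\delta\|y\|_n$, their interpolators are $\widehat f(y)\pm\mathrm{sign}\langle u,y\rangle\,\|y\|_n v$. As $\delta\to0$, one of them has pure-noise variance at least $(1-o(1))M^2\|v\|_{\mathbb P}^2$. In the construction for Proposition 3.4 with $m=1$, this can be of order one, while (3) is of order $n^{-1/2}$.

On the other hand, weaker curvature and non-Gaussian noise suffice if ellipsoids are replaced by metric entropy. Define $UC(q)$ by replacing the squares in §2.2 with $q$-th powers.

**Proposition 4.1.** *Let the norm be $UC(q)$ with constant $t$, where $q\ge2$. Let $f^*=0$, and let the $\xi_i$ be independent, symmetric and bounded by 1. Take $M$ to be a median of $\|\xi\|_n$, and suppose that Assumption 1 holds. If $N$ balls of radius $\epsilon$ in $L_2(\mathbb P)$ cover $\mathcal H_1$ and $2\le u\le k-\log N$, then with probability at least $1-3e^{-u}$,*
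$$\|\widehat f_n\|_{\mathbb P}\le2\epsilon+C(q,t)A\left(\frac{\log N+u}{k}\right)^{1/(2q)}.$$

## 5. Conclusions

Under 2-uniform convexity, the noise effect error is controlled by the ratio of two dimensions, whatever the covariates are. Together with the known structural bound, this gives a consistency theorem for non-linear minimum-norm interpolators. We do not know the exact order of the error when $k\ll n$. We also do not know whether the square root can be removed for all sub-Gaussian covariates, since the example in Proposition 3.4 is far from sub-Gaussian.

## References

Adamczak, R., Lecué, G., Shang, Z., and Strzelecka, M. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.

Ball, K., Carlen, E., and Lieb, E. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

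Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 117, 2020.

Barzilai, D. and Shamir, O. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

Bellec, P. and Shen, Y. Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *COLT*, 2022.

Celentano, M., Misiakiewicz, T., and Montanari, A. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

Donhauser, K., Ruggeri, N., Stojanovic, S., and Yang, F. Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597, 2022.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

Gromov, M. and Milman, V. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 1983.

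Koehler, F., Zhou, L., Sutherland, D., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

Kur, G. and Bizeul, P. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956, 2026.

Kur, G. and Pathak, R. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

Kur, G., Abdalla, P., Bizeul, P., and Yang, F. Minimum norm interpolation meets the local theory of Banach spaces. *ICML*, 2024.

Liang, T., Rakhlin, A., and Zhai, X. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.

Mendelson, S. Learning without concentration. *COLT*, 2014.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NIPS*, 2010.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

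Tomczak-Jaegermann, N. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

Valettas, P. On the tightness of Gaussian concentration for convex functions. arXiv:1706.09446, 2017.

Wang, G., Donhauser, K., and Yang, F. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

## A. Proofs of the upper bounds

### A.1. Proof of Theorem 3.1

**Step I: Monotonicity.** Let $\Phi=\frac12\|\cdot\|_n^2$ and $\lambda\in\partial\Phi(y)$. For every $g\in\mathcal B$,
$$\tfrac12\|g\|^2\ge\Phi(Sg)\ge\tfrac12\|\widehat f(y)\|^2+\langle\lambda,Sg-y\rangle.$$
So $\langle\lambda,S\,\cdot\rangle$ is a subgradient of $\frac12\|\cdot\|^2$ at $\widehat f(y)$, and Fact 1 gives
$$\|g\|^2\ge\|\widehat f(y)\|^2+2\langle\lambda,Sg-y\rangle+t\|g-\widehat f(y)\|^2.\tag{4}$$
Take $g=\widehat f(y')$, exchange $y$ and $y'$, and add. For $\lambda'\in\partial\Phi(y')$ we get
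$$t\|\widehat f(y)-\widehat f(y')\|^2\le\langle\lambda-\lambda',y-y'\rangle.\tag{5}$$
Moreover, $|\lambda|\le b\|y\|_n$. In particular, $\widehat f$ is continuous and has linear growth.

**Step II: Smoothing.** Put $F(x)=\widehat f(Sf^*+x)$ and $\lambda(x)=\nabla\Phi(Sf^*+x)$, the latter defined almost everywhere. For $s\in[0,1)$, let $F_s$ and $\lambda_s$ be their convolutions with $N(0,(1-s)I_n)$. By (5) and Jensen's inequality,
$$t\|F_s(x)-F_s(x')\|^2\le\langle\lambda_s(x)-\lambda_s(x'),x-x'\rangle.$$
Let $(W_s)$ be a standard Brownian motion with $W_1=\xi$. Denote by $J_s$ and $G_s$ the derivatives of $F_s$ and $\lambda_s$ at $W_s$. The matrix $G_s$ is the Hessian of a smooth convex function. Letting $x'\to x$, and using $SF_s(x)=Sf^*+x$, we obtain
$$t\|J_sv\|^2\le\langle G_sv,v\rangle,\qquad SJ_sv=v\qquad(v\in\mathbb R^n).\tag{6}$$

The Itô isometry gives the classical identities
$$\mathrm{Var}\,F(\xi)=\int_0^1\mathbb E\|J_s\|_{HS}^2\,ds,\qquad \mathrm{Var}\,\lambda(\xi)=\int_0^1\mathbb E\|G_s\|_{HS}^2\,ds.\tag{7}$$
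Since $\|Sf^*\|_n\le M$, we have $\mathbb E|\lambda(\xi)|^2\le4b^2M^2$. By Cauchy–Schwarz,
$$\frac1{M^2}\int_0^1\mathbb E\|G_s\|_{HS}\,ds\le\frac{2b}{M}=\frac2{\sqrt k}.\tag{8}$$

**Step III: Inscribed ellipsoids.**

**Lemma A.1.** *Let $J:\mathbb R^n\to\mathcal B$ be linear and $B\succeq0$. If $Jv\in\mathcal H_\sigma$ whenever $\langle Bv,v\rangle\le1$, then $\|J\|_{HS}^2\le\sqrt{D_\sigma}\,\|B\|_{HS}$.*

*Proof.* By adding $\epsilon I$ and letting $\epsilon\to0$, we may assume that $B$ is invertible. Then $T=JB^{-1/2}$ maps $B_2^n$ into $\mathcal H_\sigma$, so $\|T^*T\|_{HS}^2\le D_\sigma$. Finally, $\|J\|_{HS}^2=\mathrm{tr}(T^*TB)\le\|T^*T\|_{HS}\|B\|_{HS}$. ∎

**Step IV: Conclusion.** By (6), the lemma applies to $J_s$ with $\sigma=1$ and $B=G_s/(tM^2)+I/n$. By (7) and (8),
$$\mathrm{Var}\,F(\xi)\le\sqrt{D_1}\left(\frac2{t\sqrt k}+\frac1{\sqrt n}\right).$$
This proves (3), since $k\le n$.

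Next, $J_0$ is deterministic and $J_0e_i=\alpha_i$. Orthogonality, and the first identity in (7) applied to $F(\xi)-J_0\xi$, give
$$\mathrm{Var}\,F(\xi)=V_{\rm lin}+\int_0^1\mathbb E\|J_s-J_0\|_{HS}^2\,ds.$$
By (6), $J_s-J_0$ maps into $\ker S$, and the lemma applies to it with $\sigma=0$ and $B=2(G_s+G_0)/(tM^2)$. Since $G_0=\mathbb EG_s$, we have $\|G_0\|_{HS}\le\mathbb E\|G_s\|_{HS}$. Now (8) gives (2). ∎

### A.2. Proof of Corollary 3.2

The structural term is handled by a comparison of norms, as in Kur et al. (2024). Let $y=Sf^*+\xi$ and $v=\widehat f(\xi)+f^*-\widehat f(y)\in\ker S$. Apply (4) with $g=\widehat f(\xi)+f^*$, and use $\|y\|_n\ge(\|\xi\|_n-\|f^*\|)_+$. This gives
$$t\|v\|^2\le4\|f^*\|\,(\|\xi\|_n+\|f^*\|).\tag{9}$$
By Assumption 1, $\mathbb E\|v\|_{\mathbb P}^2\le8A^2\|f^*\|/(tM)$.

The same assumption bounds every semi-axis of an ellipsoid in $\mathcal H_1$ by $2A$, so $D_1\le(2A)^4\mathcal D(M)$. Since $\widehat f$ is odd, (3) with $f^*=0$ yields $\mathbb E\|\widehat f(\xi)\|_{\mathbb P}^2\le12A^2t^{-1}\sqrt{\mathcal D(M)/k}$. Finally, $\widehat f_n-f^*=\widehat f(\xi)-v$. ∎

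## B. Proofs of the lower bounds

### B.1. Proof of Theorem 3.3

For the upper bound, apply Step II of §A.1 to the original norm and to a neighbor, marking the objects of the latter by primes. The map $J_s-J_s'$ takes values in $\ker S$. It satisfies Lemma A.1 with $\sigma=0$ and $B=C(G_s+G_s')/(tM^2)$, and (8) holds for $G_s'$ up to an absolute factor. Hence
$$\mathrm{Var}[\widehat f_n-\widehat f_n'|\mathbf X]\le Ct^{-1}\sqrt{D_0/k}.$$
Together with (2), this gives the upper bound.

For the lower bound, we add creases to the norm that couple the labels to an ellipsoid in $\ker S$. Valettas (2017) used renorming in a related way to destroy superconcentration. We may assume $D_0>0$. Rescale the norm so that $M^2=n$, and hence $b^2\le1/\kappa$.

**Step I: A subspace on which the dual norm is small on average.** Let $\nu$ be the gradient of $\|\cdot\|_n$ at $\xi$. It is symmetric, $h(\nu)=1$ and $|\nu|\le b$. Let $\Sigma=\mathbb E\nu\nu^\top$ have eigenvalues $\sigma_i^2$. By the equivalence of Gaussian moments of a norm,
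$$c\sqrt n\le\mathbb E\|\xi\|_n=\mathbb E\langle\nu,\xi\rangle\le\sum_i\sigma_i,\qquad\sum_i\sigma_i^2\le1/\kappa.$$
By Cauchy–Schwarz, at least $c^2\kappa n/4$ of the $\sigma_i$ are at least $c/(2\sqrt n)$. Let $E$ be the span of their eigenvectors and $P_E$ the orthogonal projection onto it.

Apply (1) to independent copies of $\nu$. The central limit theorem then gives $\mathbb E\,h(\Sigma^{1/2}\xi)^2\le1/t$. Since $P_E\preceq Cn\Sigma$, we conclude that
$$\dim E\ge cn,\qquad \mathbb E\,h(P_E\xi)\le C\sqrt n.\tag{10}$$

**Step II: The new norm.** Choose $m\le n$ and $T:\mathbb R^m\to\ker S$ with $\|Ta\|\le|a|$, such that the $Te_j$ are orthogonal in $L_2(\mathbb P)$ with norms $s_j>0$ and $n^2\sum_j s_j^4\ge D_0/2$. Set
$$\beta_j=s_j^2\Big/\Big(\sum_ls_l^4\Big)^{1/2},\qquad\omega_j=(\sqrt n\,\beta_j)^{1/2}.$$
Then
$$\sum_j\beta_j^2=1,\qquad\sum_j\beta_j\le\sqrt n,\qquad\sum_j\omega_j^2s_j^2\ge\sqrt{D_0/(2n)}.\tag{11}$$

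Let $g_1,\dots,g_m$ be standard Gaussian vectors in $E$, independent of each other and of $\xi$. Put $z_j(y)=\langle g_j,y\rangle/\sqrt n$. For a constant $R$ chosen below, define
$$\Lambda=\Big\{\epsilon\in[-1,1]^m:\ h\Big(\sum_j\epsilon_j\beta_jg_j\Big)\le R\sqrt n\Big\},$$
$$\Gamma(y,a)=\|y\|_n+\max_{\epsilon\in\Lambda}\sum_j\epsilon_j\beta_j\big(z_j(y)-a_j/\omega_j\big).$$
This is a seminorm. Since $\sum_j\beta_j^2/\omega_j^2\le1$, it satisfies $\Gamma(y,a)\le(1+R)\|y\|_n+|a|$. With $\eta=1/(R+2)$, let
$$\|f\|_\pm^2=\min\big\{\|f_0\|^2+|a|^2+\eta^2\Gamma(Sf_0,a)^2:\ f=f_0\pm Ta\big\}.$$
Both norms are within a factor $\sqrt2$ of $\|\cdot\|$. By Fact 2 and passage to a quotient, both are neighbors. Since $ST=0$, their interpolators are
$$\widehat f(y)\pm Ta(y),\qquad a(y)=\operatorname*{argmin}_a\ |a|^2+\eta^2\Gamma(y,a)^2.\tag{12}$$

**Step III: The size of $a(\xi)$.** Define $\widetilde\Gamma$ like $\Gamma$, with the whole cube in place of $\Lambda$. Let $\widetilde a$ be the corresponding minimizer at $y=\xi$. By first-order optimality, some $\epsilon$ that attains the maximum in $\widetilde\Gamma(\xi,\widetilde a)$ satisfies
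$$\widetilde a_j=\eta^2\,\widetilde\Gamma(\xi,\widetilde a)\,\epsilon_j\,\omega_j/\sqrt n.$$
For each $j$, either $|\epsilon_j|=1$ or $\widetilde a_j=\omega_jz_j(\xi)$. Thus
$$\widetilde a_j^2\ge\omega_j^2\min\big\{\eta^4\|\xi\|_n^2/n,\ z_j(\xi)^2\big\}.\tag{13}$$
If $\epsilon\in\Lambda$, then $\Gamma$ and $\widetilde\Gamma$ share their value and this subgradient at $(\xi,\widetilde a)$. In that case $a(\xi)=\widetilde a$.

By the Paley–Zygmund inequality and (10), the following three bounds hold together with probability at least $c$:
$$\|\xi\|_n\ge c\sqrt n,\qquad|P_E\xi|\ge c\sqrt n,\qquad h(P_E\xi)\le C\sqrt n.$$
Fix such a $\xi$, and let $u=P_E\xi/|P_E\xi|$, so that $h(u)\le C$. Write $g_j=\zeta_ju+g_j'$ with $g_j'\perp u$. Then $|z_j(\xi)|\ge c|\zeta_j|$.

The vector $\epsilon$ is a function of $\xi$ and $(\zeta_j)$, so it is independent of $(g_j')$. Given $(\zeta_j)$, the sum $\sum_j\epsilon_j\beta_jg_j'$ is a centered Gaussian vector with covariance at most $P_E$. By (10) and (11),
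$$\mathbb E_g\,h\Big(\sum_j\epsilon_j\beta_jg_j\Big)\le h(u)\sum_j\beta_j+C\sqrt n\le C_1\sqrt n,$$
where $C_1$ does not depend on $R$. Choose $R=4C_1$. Then $\epsilon\in\Lambda$ with conditional probability at least $3/4$, and $|\zeta_j|\ge1/2$ with probability at least $1/2$. By (13), $\mathbb E_{g,\xi}\,a_j(\xi)^2\ge c\,\omega_j^2$ for every $j$.

**Step IV: Conclusion.** By (11), some realization of $(g_j)$ satisfies $\mathbb E_\xi\|Ta(\xi)\|_{\mathbb P}^2\ge c\sqrt{D_0/n}$. The interpolators in (12) are odd, hence centered. By the parallelogram law, one of them has variance at least
$$\mathrm{Var}[\widehat f_n|\mathbf X]+c\sqrt{D_0/n}\ \ge\ V_{\rm lin}+c\sqrt{D_0/n}.\qquad∎$$

### B.2. Proof of Proposition 3.4

Let $\mathcal X$ be the disjoint union of sets $U_0,U_1,\dots,U_m,I_1,\dots,I_m$, each with $n^5$ points. Let $\mathbb P$ be uniform within each set, with $\mathbb P(I_j)=1/n$ and $\mathbb P(U_j)=1/(2m)$ for $j\ge1$. Then $\mathbb P(U_0)\ge2/5$.

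Put $\omega=(n/m)^{1/4}$. For $g\in\mathbb R^{\mathcal X}$, let $g_I^\pm$ be the positive and negative parts of its restriction to $I$. For $a\in\mathbb R^m$, define
$$\Gamma(g,a)=|g_{U_0}|+\frac1{\sqrt m}\sum_{j=1}^m\max\big\{|g_{I_j}^+|-a_j/\omega,\ |g_{I_j}^-|+a_j/\omega\big\}.$$
Each maximum is nonnegative, and $\Gamma$ is a seminorm bounded by $2|g|+|a|$. By Fact 2, the norm
$$\|f\|^2=\min\Big\{|g|^2+|a|^2+\Gamma(g,a)^2:\ f=g+\omega^{-2}\sum_{j=1}^ma_j1_{U_j}\Big\}$$
is $UC(2)$ with $t=1/6$. In this decomposition, $\|g\|_{\mathbb P}\le n^{-5/2}|g|$, and the second summand has $L_2(\mathbb P)$ norm $|a|/\sqrt{2n}$.

Let $\Omega$ be the event that the sample points are distinct and at least $n/4$ of them lie in $U_0$. Its complement has probability at most $n^{-3}+e^{-cn}$. On $\Omega$, we have $b\le\sqrt5$ and $n/4\le M^2\le5n$, so $k\ge n/20$. Every $f\in M\mathcal F$ has $\|f\|_{\mathbb P}\le C$ and lies within $Cn^{-2}$ of the span of $1_{U_1},\dots,1_{U_m}$. Hence $D_1\le Cm$.

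For the interpolator of $\xi$, the optimal $g$ vanishes off the sample and is determined by $a$ on it. Let $n_j$ be the number of sample points in $U_j$, and $Z_j$ the sum of their labels. For each $j\ge1$, with probability at least $c$, the event $\Omega$ holds together with the following:

- $I_j$ contains exactly one sample point, and its label is at least 2;
- $n_j\le10\omega^4$ and $Z_j\ge0$;
- $|g_{U_0}|\ge\sqrt n/4$.

If $a_j<\omega$ on this event, the first entry of the $j$-th maximum is strictly the larger one. Stationarity in $a_j$ then reads
$$(1+n_j\omega^{-4})a_j=\omega^{-2}Z_j+\frac{\Gamma(g,a)}{\omega\sqrt m}\ge\frac\omega4.$$
So $a_j\ge\omega/44$ in either case, and $\mathbb E[1_\Omega|a|^2]\ge cm\omega^2$. Since $|g|\le\sqrt5|\xi|$ and $\widehat f$ is odd,
$$\mathbb E\big[1_\Omega\mathrm{Var}[\widehat f_n|\mathbf X]\big]\ge cm\omega^2/n-Cn^{-4}\ge c'\sqrt{m/n}.\qquad∎$$

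## C. Proof of Theorem 3.5

**Step I: The design.** We have $h(z)=\|\sum_i z_i\varphi(X_i,\cdot)\|_{L_q}\ge\rho|z|$, because $q\ge2$. Thus $b\le1/\rho$ and $M\le\sqrt n/\rho$. By (1), $\mathbb E\,h(\xi)^2\le qL^2n$. Since $|\xi|^2\le\|\xi\|_nh(\xi)$, it follows that $M\ge\sqrt{n/q}/L$. Hence $M\asymp\sqrt n$, $k\asymp n$ and $\|f^*\|\le M$.

We use Theorem 1 of Srebro et al. (2010) for the square loss with zero labels. It implies the following. If a class is uniformly bounded by $L$ and has empirical Rademacher complexity at most $\mathfrak R$ on every sample of size $n$, then with probability $1-n^{-2}$ all its members satisfy
$$\|f\|_{\mathbb P}^2\le2\|f\|_{\mathbb P_n}^2+C\big(\mathfrak R^2\log^3n+L^2\log(n)/n\big).$$
For $\mathcal F$, (1) gives $\mathfrak R\le L\sqrt{q/n}$. By homogeneity, Assumption 1 holds with $A^2\le C\log^3n$.

**Step II: The ellipsoids.** Let $T$ define an ellipsoid in $\mathcal F$. At most $nv_n$ eigenvalues of $K$ exceed $1/n$. Let $Q$ be the projection onto the orthogonal complement of their eigenfunctions. Let $s_j$ be the nonzero singular values of $QT$, with left singular functions $u_j$. Put $c_j=\min\{1,ns_j^2\}$ and $V=\frac1n\sum_j c_j^2$. Since $T-QT$ has rank at most $nv_n$,
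$$\frac1n\sum_j\min\{1,ns_j(T)^2\}^2\le v_n+V.$$

Set $\psi_j(\theta)=\langle u_j,\varphi(\cdot,\theta)\rangle_{\mathbb P}$ and $Z=\sum_j c_j\psi_j^2$. Since the ellipsoid lies in $\mathcal F$, we have $|T^*\sum_j x_ju_j|\le\|\sum_j x_j\psi_j\|_{L_q}$ for all scalars $x_j$. Take $x_j=\sqrt{c_j}\,\gamma_j$ with independent standard Gaussians $\gamma_j$. Then
$$V\le\sum_jc_js_j^2\le\mathbb E\Big\|\sum_j\sqrt{c_j}\,\gamma_j\psi_j\Big\|_{L_q}^2\le q\|Z\|_{L_{q/2}}.$$
Bessel's inequality gives $Z(\theta)\le\|\varphi(\cdot,\theta)\|_{\mathbb P}^2$, so $\|Z\|_{L_q}\le L^2$. Also,
$$\|Z\|_{L_1}=\sum_jc_j\langle Ku_j,u_j\rangle_{\mathbb P}\le\sqrt{nV}\,\|QKQ\|_{HS}\le\sqrt{Vv_n}.$$
Interpolating between $L_1$ and $L_q$ yields $V\le C(Vv_n)^{1/(2q-2)}$, that is, $V\le Cv_n^{1/(2q-3)}$. Since $v_n\le\sum_j\lambda_j\le L^2$, we obtain $\mathcal D(M)\le C\mathcal D(\sqrt n)\le Cnv_n^{1/(2q-3)}$. Corollary 3.2 completes the proof. ∎

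## D. Proof of Theorem 3.6

Identify functions with vectors in $\mathbb R^d$, and rescale the norm so that $r=\sqrt n$. Put $V=\mathcal D(r)/n$ and $\widehat w=\widehat f(\xi)$.

We may assume that $\|\cdot\|_*$ is smooth away from the origin. To see this, average $\|Oz\|_*^2$ against a smooth density on the orthogonal group concentrated near the identity. By Fact 3, this preserves $t$. The resulting norms converge to the original one, and their interpolators converge by uniqueness. We keep the cutoff below fixed and pass to the limit by bounded convergence.

**Step I: A cutoff.** Let $\mathcal R$ be the set of design matrices that satisfy the hypotheses, and let $\varrho=\sqrt n/(4A)$. Every $\mathbf X$ within Hilbert–Schmidt distance $\varrho$ of some $\mathbf X_0\in\mathcal R$ satisfies
$$\sqrt n|w|\le2A(|\mathbf Xw|+\|w\|),\qquad\|\mathbf X^\top y\|_*\ge|y|/2.\tag{14}$$
The first bound follows from the triangle inequality. For the second, let $|y|=1$ and choose $w$ with $\mathbf X_0w=y$ and $\|w\|\le1$. Then $|w|\le2A/\sqrt n$, so $\langle y,\mathbf Xw\rangle\ge1/2$. By duality, $\|y\|_n\le2|y|$.

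Let $\chi(\mathbf X,\xi)\in[0,1]$ be a product of piecewise linear functions of $\mathrm{dist}(\mathbf X,\mathcal R)$ and $|\xi|$. Choose it to equal 1 when these are at most $\varrho/2$ and $2\sqrt n$, and to vanish when the first is at least $\varrho$ or the second is at least $3\sqrt n$. It is even in $\mathbf X$, and $|\nabla\chi|\le C/\sqrt n$.

The Poincaré inequality tensorizes and implies exponential concentration (Gromov & Milman, 1983). Hence $\delta:=\Pr(\chi<1)\le Ce^{-c\sqrt n}$. Set $\Omega=\{\chi=1\}$. By (9) and (14), it suffices to prove
$$\mathbb E\,\chi^2|\widehat w|^2\le C(V+\delta).\tag{15}$$
All pointwise estimates below are on $\{\chi>0\}$. There $|\widehat w|\le C$, so we may assume $V\le\epsilon^2$ for a small constant $\epsilon$ chosen at the end.

**Step II: Regularization.** Put $\mu=V/\epsilon^2\le1$. Let $w$ minimize $\|w\|^2+|\mathbf Xw-\xi|^2/\mu$, and let $\lambda=(\xi-\mathbf Xw)/\mu$. Then
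$$w=\nabla\big(\tfrac12\|\cdot\|_*^2\big)(\mathbf X^\top\lambda),\qquad\mathbf Xw+\mu\lambda=\xi.\tag{16}$$
By (14), $|\lambda|\le2\|w\|\le2\|\widehat w\|\le C\sqrt n$ and $\|\widehat w\|\le\|w\|+2\mu|\lambda|$. Strong convexity of the objective gives $t\|\widehat w-w\|^2\le\|\widehat w\|^2-\|w\|^2\le C\mu n$. Using (14) again,
$$|\widehat w-w|^2\le C\mu,\qquad|w|\le C.\tag{17}$$

**Step III: Derivatives.** Let $H_0$ be the Hessian of $\frac12\|\cdot\|_*^2$ at $\mathbf X^\top\lambda$, and set
$$G=(\mathbf XH_0\mathbf X^\top+\mu I)^{-1},\qquad J=H_0\mathbf X^\top G,\qquad H=H_0-J\mathbf XH_0.$$
Implicit differentiation of (16), as in Bellec & Shen (2022), gives $\partial\lambda/\partial\xi=G$ and
$$dw=H\,(d\mathbf X)^\top\lambda+J\,\big(d\xi-(d\mathbf X)w\big).\tag{18}$$
We have $0\preceq H\preceq H_0$, $\mathbf XH\mathbf X^\top\preceq\mu I$ and $\mathbf XJ=I-\mu G$. By Fact 3, $t\langle H_0z,z\rangle\le\|z\|_*^2$. It follows that $t\|H^{1/2}v\|^2\le|v|^2$ and $t\|Jv\|^2\le\langle Gv,v\rangle$.

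Thus both $T=H^{1/2}$ and $T=J(I+G)^{-1/2}$ satisfy $\|Tv\|+|\mathbf XTv|\le C|v|$. By (14), their singular values are at most $C/\sqrt n$, so $\sum_js_j(T)^4\le CV/n$. As in Lemma A.1,
$$\|H\|_{HS}^2\le CV/n,\qquad\|J\|_{HS}^2\le C\sqrt{V/n}\,\|I+G\|_{HS}\le C\theta\,(1+\mathrm{tr}\,G/n),\tag{19}$$
where $\theta=\min\{\epsilon,\sqrt{nV}\}$. The last step uses $I\preceq I+G\preceq(2/\mu)I$, which gives $\|I+G\|_{HS}\le\min\{1,\sqrt{2/(\mu n)}\}\,\mathrm{tr}(I+G)$.

**Step IV: Absorption.** Let $u=\chi w$, $U=\mathbb E|u|^2$ and $W=\mathbb E|u|^2\|J\|_{HS}^2<\infty$. Since $\mathrm{tr}\,G=\mathrm{div}_\xi\lambda$, Gaussian integration by parts gives
$$\mathbb E|u|^2\mathrm{tr}\,G=\mathbb E|u|^2\langle\xi,\lambda\rangle-\mathbb E\langle\nabla_\xi|u|^2,\lambda\rangle\le C\big(nU+\sqrt{nW}+\delta\big).$$
By (19), $W\le C(\epsilon U+\sqrt{VW}+\delta)$, and therefore $W\le C(\epsilon U+V+\delta)$.

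For fixed $\xi$, the vector $u$ is odd in $\mathbf X$, hence centered. The Poincaré inequality in $\mathbf X$ and (18) yield
$$U\le C\big(\mathbb E\,\chi^2|\lambda|^2\|H\|_{HS}^2+W+\delta\big)\le C(\epsilon U+V+\delta).$$
The constants do not depend on $\epsilon$. For small $\epsilon$ we obtain $U\le C(V+\delta)$, and (17) gives (15). ∎

## E. Proof of Proposition 4.1

We use the inequality of Talagrand (1995): $\Pr(\xi\in \mathcal K)\Pr(\mathrm{dist}(\xi,\mathcal K)\ge s)\le e^{-s^2/16}$ for convex $\mathcal K$. It implies $\Pr(|\|\xi\|_n-M|>bs)\le4e^{-s^2/16}$.

Since $\widehat f_n\in\mathcal H_1$ with probability at least $1/2$, one of the covering balls $B$ satisfies $\Pr(\xi\in S(B\cap\mathcal H_1))\ge1/(2N)$. Take $s=4\sqrt{\log(2N)+u}\le C\sqrt k$. With probability at least $1-3e^{-u}$, we have $|\|\xi\|_n-M|\le bs$, and some $g_0\in B\cap\mathcal H_1$ satisfies $|\xi-Sg_0|\le s$.

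Then $g=g_0+\widehat f(\xi-Sg_0)$ interpolates $\xi$, and $\|g\|\le M+bs$. The midpoint of $g$ and $\widehat f_n$ also interpolates $\xi$. So $UC(q)$ gives
$$t\,\|(g-\widehat f_n)/2\|^q\le\tfrac12\big(\|g\|^q-\|\widehat f_n\|^q\big)\le CM^qs/\sqrt k.$$
Apply Assumption 1 to $g-\widehat f_n$ and to $g-g_0$. It follows that $\widehat f_n$ lies in the ball concentric with $B$ of radius $\epsilon+CA(s/\sqrt k)^{1/q}$. This event has probability greater than $1/2$ and $\widehat f_n$ is symmetric, so that ball contains the origin. Its diameter bounds $\|\widehat f_n\|_{\mathbb P}$. ∎
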